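# THE SHARP DATA REQUIREMENT OF OPTIMAL RESERVE PRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A seller who has recorded the top two bids of past second-price auctions can choose the reserve price that would have earned the most on those data. We determine how many auctions are needed, leading constant included, for this reserve to be within $\varepsilon$ of optimal with probability $1-\delta$. For arbitrarily correlated values in $[0,1]$ the answer is $(2\kappa+o(1))\varepsilon^{-2}\log(1/\delta)$ as $\varepsilon,\delta\to0$, where
$$\kappa=\max_{0<t\le1}\frac{(1-t)(3-t)}{2(1-\log t)}=0.43217\ldots,$$
and no other rule has a smaller constant. For independent values, and for symmetric affiliated values, the sharp constant is $\kappa=1/4$. At each fixed confidence level we locate the requirement asymptotically to within $0.6\,\varepsilon^{-2}$ auctions. We also give an explicit finite-sample bound with the sharp constant, which strengthens the revenue guarantee of Coey, Larsen, Sweeney, and Waisman (2018).

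## 1. Introduction

Online platforms usually record the two highest bids of each auction, and these bids determine what any reserve price would have earned. Coey et al. (2018, 2021) therefore propose to set the reserve by maximizing average profit over $J$ past auctions. The method needs no model of bidder values, so the main practical question is how large $J$ must be. For values in $[0,1]$, Theorem 4 of Coey et al. (2018) states that with probability at least $1-\delta$ the estimated reserve loses at most
$$\frac{8\sqrt{\log 2}}{J}+4\sqrt{\frac{2+2\log J}{J}}+6\sqrt{\frac{\log(4/\delta)}{2J}} \tag{1}$$
in expected profit. To guarantee a loss of $0.01$ with 95% confidence, this bound asks for about ten million auctions. A standard application of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality does much better: $2\varepsilon^{-2}\log(4/\delta)$ auctions suffice for a loss of $\varepsilon$. That is the right order of magnitude, and we treat it as the benchmark to beat.

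We find the sharp requirement. The benchmark's leading constant $2$ can be lowered to $0.8643\ldots$, and no rule for choosing a reserve can lower it further. Under a weak positive dependence condition the sharp constant is $1/2$. The condition covers asymmetric independent values, i.i.d. values with a random number of bidders, and symmetric affiliated values. Unrestricted correlation thus raises the worst-case data requirement by 73%. In both cases the estimated reserve attains the optimal constant, without knowing which case applies.

We also study conventional confidence levels. Under positive dependence and at 95% confidence, the estimated reserve asymptotically needs between $0.960\,\varepsilon^{-2}$ and $0.967\,\varepsilon^{-2}$ auctions. The benchmark is $8.76\,\varepsilon^{-2}$.

The main new ingredient is a pair of variance inequalities. The profit difference between two reserves can have variance as large as $1$, which is what the DKW argument pays for. But only nearly optimal reserves compete with each other, and their near-optimality constrains the profit at every reserve between them. We find the optimal way to weight these constraints. The resulting inequalities show that, across nearly optimal reserves, the increments of the sampling error are dominated by those of a Brownian motion of total variance $\kappa$.

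Our work belongs to the literature on learning auctions from samples. Mohri and Medina (2016) developed the Rademacher analysis behind (1). The closest later result is by Jin et al. (2023), who show that $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ samples suffice for bounded correlated values, which is tight up to the logarithm. For a single buyer, Dai et al. (2026, Appendix B.4) record the DKW argument, and Jin et al. (2026) obtain bounds that are tight up to constant factors under shape restrictions. Huang et al. (2018) prove lower bounds by reducing pricing to a test between two distributions. We use the same reduction, with a new extremal distribution. Hanneke et al. (2026) study rates at a fixed distribution, and Marla et al. (2026) study censored bids. We know of no earlier result that identifies the leading constant.

The probabilistic tools are due to others. We use the inequalities of Massart (1990) and Bousquet (2002), and a rescaling device familiar from Bartlett et al. (2005). We also use the Gaussian comparison of Vitale (2000) and the inequality of Ehrhard (1983).

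## 2. Reserve Prices and Data Requirements

Let $X$ and $Y$ be the highest and second highest values in an auction, with $0\le Y\le X\le1$. A missing bid is recorded as zero. The seller's profit from a reserve $r\in[0,1]$ is
$$\pi(r)=\max\{r,Y\}\,\mathbb 1(X\ge r)=r\,\mathbb 1(X\ge r)+(Y-r)_+ .$$
Write $S_1(t)=\Pr(X\ge t)$ and $S_2(t)=\Pr(Y\ge t)$. As in Cesa-Bianchi et al. (2015), expected profit is
$$p(r)=\mathbb E\,\pi(r)=rS_1(r)+\int_r^1S_2(t)\,dt. \tag{2}$$
This function is upper semicontinuous, so it has a maximizer $r^*$, which need not be unique. The *loss* from a reserve $r$ is $\Delta(r)=p(r^*)-p(r)$.

The seller observes $J$ independent copies of $(X,Y)$. Let $\hat p,\hat S_1,\hat S_2$ be the sample analogs of $p,S_1,S_2$. The *estimated reserve* $\hat r_J$ maximizes $\hat p$, with ties broken in any measurable way.

We consider two environments. The first, $\mathcal P_0$, contains all distributions of $(X,Y)$. The second, $\mathcal P_1$, contains those that satisfy the following condition.

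**Assumption 1.** *For all $0\le t\le s\le1$, $\ \Pr(X\ge s,\,Y\ge t)\,S_1(t)\ge S_1(s)\,S_2(t)$.*

In words, once some bidder is known to reach $t$, learning that the highest value is larger still does not make it less likely that a second bidder reaches $t$.

**Observation 1.** *Assumption 1 holds in each of the following cases:*

1. *A fixed set of bidders have independent values with arbitrary distributions.*
2. *Values are i.i.d., and the number of bidders is random and independent of the values.*
3. *A fixed set of bidders have values with a symmetric affiliated density.*

Fix an environment $\mathcal P\in\{\mathcal P_0,\mathcal P_1\}$. A possibly randomized rule that maps $J$ auctions to a reserve $\tilde r$ is *$(\varepsilon,\delta)$-accurate* if $\Pr(\Delta(\tilde r)>\varepsilon)\le\delta$ under every distribution in $\mathcal P$. We define two data requirements:

- $J^*(\varepsilon,\delta)$ is the smallest $J$ at which some rule is $(\varepsilon,\delta)$-accurate.
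- $\hat J(\varepsilon,\delta)$ is the smallest $J_0$ such that $\hat r_J$ is $(\varepsilon,\delta)$-accurate for all $J\ge J_0$.

Clearly $J^*\le\hat J$.

**Remarks.** The normalization is harmless. Suppose values lie in $[0,\bar\omega]$ and the seller values the good at $v_0<\bar\omega$. Reserves below $v_0$ are dominated and can be excluded. Replacing each value $v$ by $(v-v_0)_+/(\bar\omega-v_0)$ then gives the model above, with losses measured in units of $\bar\omega-v_0$.

The benchmark follows from (2), which gives
$$\Delta(\hat r_J)\le2\|\hat p-p\|_\infty\le2\max_{i=1,2}\|\hat S_i-S_i\|_\infty .$$
The DKW inequality of Massart (1990) states that $\Pr(\|\hat S_i-S_i\|_\infty>x)\le2e^{-2Jx^2}$. Hence
$$\Pr(\Delta(\hat r_J)>\varepsilon)\le4e^{-J\varepsilon^2/2}. \tag{3}$$

## 3. Sharp Guarantees for Estimated Reserves

We first state asymptotic results and then an explicit bound. The Appendix contains the proofs. Define
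$$g(t)=\frac{(1-t)(3-t)}{2(1-\log t)},\qquad 0<t\le1 .$$
This function has a unique maximizer $u=0.2464\ldots$. Set
$$\kappa_0=g(u)=0.43217\ldots,\qquad \kappa_1=\tfrac14 .$$
Throughout, $\kappa$ means $\kappa_0$ when $\mathcal P=\mathcal P_0$ and $\kappa_1$ when $\mathcal P=\mathcal P_1$.

### 3.1. Asymptotic Data Requirements.

**Theorem 1.** *In either environment, as $\varepsilon$ and $\delta$ tend to zero at arbitrary relative rates,*
$$J^*(\varepsilon,\delta)\sim\hat J(\varepsilon,\delta)\sim\frac{2\kappa\log(1/\delta)}{\varepsilon^2}.$$

The hardest case in $\mathcal P_0$ is a small perturbation of a market with two kinds of auctions. With probability $1/(1-\log u)$, a lone bidder has value $1$. Otherwise two bidders share a value whose density on $(u,1)$ is proportional to $1/t$. Raising the reserve gains in the first kind of auction exactly what it loses in the second. The hardest case in $\mathcal P_1$ has a single bidder.

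For a fixed confidence level we need some notation. Let $Z$ be standard normal, with distribution function $\Phi$, and define $z_\alpha$ by $\Pr(Z>z_\alpha)=\alpha$. The function $\mu(\alpha)=\mathbb E[Z\mid Z>z_\alpha]$ is a continuous decreasing bijection from $(0,1)$ to $(0,\infty)$. For $\delta<1/2$, let
$$q_\delta=\mu(\alpha/2),\qquad\text{where $\alpha$ solves }\mu(\alpha)=z_\delta .$$

**Theorem 2.** *Fix $\delta\in(0,1/2)$. In either environment,*
$$\kappa z_\delta^2\le\liminf_{\varepsilon\to0}\varepsilon^2J^*(\varepsilon,\delta)\le\limsup_{\varepsilon\to0}\varepsilon^2\hat J(\varepsilon,\delta)\le\kappa q_\delta^2<\kappa\,(z_\delta^2+\log4).$$
*In the environment $\mathcal P_1$, moreover,*
$$\liminf_{\varepsilon\to0}\varepsilon^2\hat J(\varepsilon,\delta)\ge\tfrac14z_{\delta/2}^2 .$$

Since $\kappa\log4<0.6$, no rule asymptotically saves more than $0.6\,\varepsilon^{-2}$ auctions over the estimated reserve, however small $\delta$ is.

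Under Assumption 1 the two bounds on $\hat J$ almost coincide. At $\delta=0.05$ we have $z_{\delta/2}\approx1.960$ and $q_\delta\approx1.966$. At $\delta=0.01$ the values are $2.576$ and $2.578$. At these levels, the worst-case requirement is asymptotically within one percent of $z_{\delta/2}^2/(4\varepsilon^2)$, the textbook sample size for estimating one proportion with margin of error $\varepsilon$.

### 3.2. Finite-Sample Bound on the Revenue Loss.

The sharp constant also appears in a bound that involves no limits.

**Theorem 3.** *Let $0<\varepsilon<1$ and $\varepsilon\sqrt J\ge0.89$. Under every distribution in $\mathcal P$,*
$$\Pr\big(p(r^*)-p(\hat r_J)>\varepsilon\big)\le\exp\left(-\frac{(\varepsilon\sqrt J-0.89)^2}{2\kappa+10\varepsilon}\right).$$
*Thus $\hat r_J$ is $(\varepsilon,\delta)$-accurate whenever*
$$J\ge\varepsilon^{-2}\Big(0.89+\sqrt{(2\kappa+10\varepsilon)\log(1/\delta)}\Big)^2. \tag{4}$$

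By Theorem 1, $\kappa$ cannot be replaced in (4) by a smaller number, even if the estimator and the constants $0.89$ and $10$ are changed.

Theorem 3 implies (1) for every $J$ and $\delta$. Indeed, if (1) equals $\varepsilon<1$, then $\varepsilon\sqrt J>4\sqrt2+\sqrt{18\log(1/\delta)}$, so (4) holds.

It also improves on the benchmark (3) at every confidence level once $\varepsilon\le0.05$. By the Cauchy–Schwarz inequality, the right side of (4) is at most $(0.286+\kappa+5\varepsilon)\cdot2\varepsilon^{-2}\log(4/\delta)$.

## 4. Comparing the Data Requirements

Table 1 evaluates the bounds for a loss of one percent of the value range at 95% confidence.

**TABLE 1.** Number of Auctions for $\varepsilon=0.01$ and $\delta=0.05$

| | Arbitrary correlation | Assumption 1 |
|---|---|---|
| Sufficient by (1) | 10,400,000 | 10,400,000 |
| Sufficient by the DKW bound (3) | 87,600 | 87,600 |
| Sufficient by Theorem 3 | 67,100 | 49,800 |
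| Asymptotically sufficient for $\hat r_J$ | 16,700 | 9,660 |
| Asymptotically necessary for $\hat r_J$ | 11,700 | 9,600 |
| Asymptotically necessary for any rule | 11,700 | 6,760 |

*Notes:* Entries are rounded to three significant digits. The first three rows are finite-sample guarantees. The last three divide the constants in Theorem 2 by $\varepsilon^2$.

These are worst-case figures. When profit is smooth and has a well-separated peak, the loss falls at the faster rate $J^{-2/3}$ derived by Coey et al. (2018).

## 5. Type-Specific Reserve Prices

Suppose the data also record the type $k\in\{1,\dots,T\}$ of the highest bidder. The seller chooses reserves $(r_1,\dots,r_T)$ and earns $\pi(r_k)$. These are the lazy reserves studied by Paes Leme et al. (2016). The estimated reserves again maximize average past profit, and the loss is measured against the best vector of reserves. The joint distribution of $(X,Y,k)$ is unrestricted.

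**Theorem 4.** *With $T$ type-specific reserves, Theorem 3 holds with $\kappa=\kappa_0$ and with $0.89$ replaced by $1.39\sqrt T$. For each fixed $T$, Theorem 1 holds with $\kappa=\kappa_0$.*

The number of types therefore does not affect the leading constant.

## 6. Conclusion

Maximizing past profit uses auction data optimally to first order in the worst case. Its data requirement is governed by the constant $0.43217\ldots$ under arbitrary correlation and by $1/4$ in the standard private values models.

At a fixed confidence level a gap remains. We have not determined where $\varepsilon^2J^*$ lies between $\kappa z_\delta^2$ and $\kappa q_\delta^2$, nor whether $q_\delta$ can be replaced by $z_{\delta/2}$ in Theorem 2.

## Appendix A. Proofs

We write $S=S_1$ throughout.

### A.1. Proof of Observation 1.

*Proof.* Assumption 1 is an equality at $t=0$. Let $0<t\le s$, and let $N$ count the values that are at least $t$. Since $S(t)=\Pr(N\ge1)$ and $S_2(t)=\Pr(N\ge2)$, the assumption is equivalent to
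$$\Pr(X\ge s)\Pr(N=1)-\Pr(X\ge s,N=1)\Pr(N\ge1)\ge0. \tag{5}$$

*Case 1.* This case is related to the monotonicity theorem of Efron (1965), but a direct argument is short. Let $V_i$ be bidder $i$'s value, and hold the probabilities $\Pr(V_i\ge t)$ fixed. The left side of (5) is affine in each $\rho_i=\Pr(V_i\ge s\mid V_i\ge t)$. It therefore suffices to consider $\rho_i=1$ on a set $I$ of bidders and $\rho_i=0$ elsewhere.

Let $a$ and $b$ be the probabilities that exactly one, and at least one, bidder in $I$ reaches $t$. Define $a'$ and $b'$ in the same way for the other bidders. The left side of (5) equals
$$b\,[a(1-b')+a'(1-b)]-a(1-b')[b+(1-b)b']=(1-b)\,[a'b-ab'(1-b')].$$
This is nonnegative because $b\ge a$ and $a'\ge(1-b')\sum_{i\notin I}\Pr(V_i\ge t)\ge(1-b')b'$.

*Case 2.* All $\rho_i$ equal some $\rho$, so $\Pr(X\ge s\mid N)=1-(1-\rho)^N$. This is nondecreasing in $N$, which gives (5).

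*Case 3.* The density of the order statistics is proportional to the original density restricted to the sublattice $\{v_1\ge\dots\ge v_n\}$, so it is affiliated. For affiliated variables, the expectation of a nondecreasing function conditional on a rectangle is nondecreasing in the rectangle's endpoints (Milgrom and Weber 1982, Theorem 5). Hence $\Pr(Y\ge t\mid X\ge s)\ge\Pr(Y\ge t\mid X\ge t)$ whenever $S(s)>0$. □

### A.2. Variance Inequalities.

We first record some properties of $g$. For $w\le s$ let
$$h(w,s)=\int_w^s(2s-t)\,dt,$$
so that $h(t,1)=g(t)(1-\log t)$. Differentiating this identity gives
$$g'(t)=\frac{g(t)/t-(2-t)}{1-\log t}.$$
Thus $g'$ has the sign of $\chi(t)=h(t,1)-t(2-t)(1-\log t)$. We have $\chi'(t)=-2(1-t)(1-\log t)<0$ on $(0,1)$, and $\chi(0.24)>0>\chi(0.25)$. So $g$ increases up to a point $u\in(0.24,0.25)$ and decreases afterward, and $\kappa_0=u(2-u)$. For $t\in[u,1]$,
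$$-1\le g'(t)\le0\qquad\text{and}\qquad-\log t\le2(1-t). \tag{6}$$
The bound $g'\ge-1$ uses $1-\log t\ge2-t$. The last inequality holds at $0.24$ and at $1$, and hence between them by convexity.

Define the nonincreasing function $K(t)=g(\max\{t,u\})$ on $[0,1]$. It takes values in $[0,\kappa_0]$.

For the next two lemmas, fix $0\le r<s\le1$. Put $D(t)=\pi(t)-\pi(r)$ and $y=\min\{\max\{Y,r\},s\}$. For $t\in[r,s]$,
$$D(t)=\begin{cases}0,&X<r,\\-y,&r\le X<t,\\(t-y)_+,&X\ge t,\end{cases}\qquad\qquad\mathbb E\,D(t)=\Delta(r)-\Delta(t). \tag{7}$$

**Lemma 1.** *Under every distribution,*
$$\mathbb E\,D(s)^2\le K(r)S(r)-K(s)S(s)+2\Delta(r)+\Delta(s).$$

*Proof.* Let $k=K(r)>0$ and
$$M(t)=\min\{2(s-t),\ k/t-t\},\qquad t\in[r,s],$$
with $k/0=\infty$. This function is Lipschitz and decreasing, and $-1\le M\le2$. Define
$$L=M(s)D(s)+\int_r^sD(t)\,(-M'(t))\,dt .$$
By (7), $\mathbb E\,D(t)\le\Delta(r)$ for every $t$. Therefore
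$$\mathbb E\,L\le M(r)\Delta(r)-M(s)\Delta(s)\le2\Delta(r)+\Delta(s).$$

We now bound $D(s)^2-L$ pointwise. It is zero if $X<r$.

If $r\le X<s$, then $y\le X$, and $D(t)$ is nonnegative for $t\le X$ and equals $-y$ for $t>X$. Hence
$$L\ge-yM(X)\ge-yM(y)\ge y^2-k,$$
so $D(s)^2-L\le k$.

If $X\ge s$, integration by parts gives $L=\int_y^sM(t)\,dt$, while $D(s)^2=\int_y^s2(s-t)\,dt$. Hence
$$D(s)^2-L\le\Gamma:=\int_r^s(2s-t-k/t)_+\,dt .$$

Taking expectations,
$$\mathbb E\,D(s)^2\le k\,(S(r)-S(s))+\Gamma S(s)+2\Delta(r)+\Delta(s).$$
It remains to show that $\Gamma\le K(r)-K(s)$. This is clear if $\Gamma=0$, so suppose $\Gamma>0$.

The function $t(2s-t)$ increases on $[0,s]$. So there is a $w\in[r,s)$ such that the integrand of $\Gamma$ vanishes on $[r,w)$ and is positive on $(w,s]$. We claim that $w\ge u$. This is immediate if $r\ge u$. If $r<u$, then $t(2s-t)\le u(2-u)=k$ for all $t\le u$, which proves the claim. It follows that $k\ge K(w)=g(w)$, and so
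$$\Gamma\le h(w,s)-g(w)\log(s/w).$$
Now substitute $h(w,s)=h(w,1)-h(s,1)-2(s-w)(1-s)$ and $h(t,1)=g(t)(1-\log t)$ to obtain
$$\Gamma\le(g(w)-g(s))(1-\log s)-2(s-w)(1-s).$$
By (6), $(g(w)-g(s))(-\log s)\le2(s-w)(1-s)$. Thus $\Gamma\le g(w)-g(s)\le K(r)-K(s)$. □

**Lemma 2.** *If Assumption 1 holds and $S(r)>0$, then*
$$\mathbb E\,D(s)^2\le s^2S(s)\Big(1-\frac{S(s)}{S(r)}\Big)+2\Delta(r)+2\Delta(s).$$

*Proof.* We have
$$(s-y)^2=(s-r)^2-\int_r^s2(s-t)\mathbb 1(Y\ge t)\,dt,\qquad y^2=r^2+\int_r^s2t\,\mathbb 1(Y\ge t)\,dt .$$
Together with (7), these identities give
$$\mathbb E\,D(s)^2=(s-r)^2S(s)+r^2(S(r)-S(s))+2\int_r^s\big[tS_2(t)-s\Pr(X\ge s,Y\ge t)\big]dt. \tag{8}$$

Let $\rho(t)=S_2(t)/S(t)$, with $0/0=0$, and let $H(t)=\int_t^sS_2$. By Assumption 1, the integrand in (8) is at most $\rho(t)\,(tS(t)-sS(s))$. By (2),
$$tS(t)-sS(s)=p(t)-p(s)-H(t)\le\Delta(s)-H(t).$$
Since $S_2(t)/S(r)\le\rho(t)\le1$ and $2\int_r^sS_2H=H(r)^2$, the last term of (8) is at most
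$$2(s-r)\Delta(s)-H(r)^2/S(r).$$

Let $A=sS(s)-rS(r)$. The first two terms of (8) sum to
$$s^2S(s)\Big(1-\frac{S(s)}{S(r)}\Big)+\frac{A^2}{S(r)} .$$
By (2), $A-H(r)=\Delta(r)-\Delta(s)$. Also $-r\le A/S(r)\le s-r$. Therefore
$$\frac{A^2-H(r)^2}{S(r)}\le\frac{2A\,(A-H(r))}{S(r)}\le2(s-r)\Delta(r)+2r\Delta(s).$$
Adding these bounds proves the lemma. □

If $S(r)=0$, then $D(s)=0$ almost surely, so that case needs no bound. The next lemma collects what the theorems use.

**Lemma 3.** *Under every distribution in $\mathcal P$:*

*(a) $\mathbb E(\pi(t)-\pi(r^*))^2\le\kappa+2\Delta(t)$ for all $t\in[0,1]$.*

*(b) If $t_0,\dots,t_m$ all have loss at most $\eta$, there are $\tau_0,\dots,\tau_m\in[0,\kappa]$ such that*
$$\mathbb E(\pi(t_i)-\pi(t_j))^2\le|\tau_i-\tau_j|+6\eta\quad\text{for all }i,j.$$

*Proof.* For $\mathcal P_0$, both parts follow from Lemma 1, with $\tau_i=K(t_i)S(t_i)$.

For $\mathcal P_1$, the first term in Lemma 2 is at most $S(s)(1-S(s))\le1/4$, which gives (a). For (b), let $\bar t=\max_it_i$ and $R=\bar tS(\bar t)$. For $t\le\bar t$, set $\tau(t)=R^2(1/S(t)-1)$ if $R>0$, and $\tau(t)=0$ if $R=0$. Then
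$$0\le\tau(t)\le S(\bar t)(1-S(\bar t))\le1/4 .$$

Take $r<s$ among the $t_i$. By (2), $sS(s)-R\le p(s)-p(\bar t)\le\eta$, and hence $(sS(s))^2\le R^2+2\eta\,sS(s)$. If $S(s)=0$, the first term in Lemma 2 vanishes. Otherwise it equals
$$(sS(s))^2\Big(\frac1{S(s)}-\frac1{S(r)}\Big)\le\tau(s)-\tau(r)+2\eta .$$
So (b) holds with $\tau_i=\tau(t_i)$. □

### A.3. Proof of Theorem 1.

We begin with the construction behind the lower bounds.

**Lemma 4.** *Fix $\gamma>1$ and let $\theta=\gamma\varepsilon/\kappa$. For each sufficiently small $\varepsilon$ there is a random variable $D$ with $|D|\le1$, mean zero, and variance $\sigma^2$ tending to $\kappa$ as $\varepsilon\to0$, for which the following holds. For all $\delta$ and all $J\ge J^*(\varepsilon,\delta)$,*
$$2\delta\ge\mathbb E\exp\Big(-\theta\,\Big|\sum_{j=1}^JD_j\Big|-\frac{\theta^2}{2(1-\theta)}\sum_{j=1}^JD_j^2\Big), \tag{9}$$
*where the $D_j$ are independent copies of $D$.*

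*Proof.* For $c\in(0,1)$, let $Q_c$ be the single-bidder distribution with $Y=0$, $\Pr(X=1)=c$ and $\Pr(X=c)=1-c$. Under $Q_c$, the difference $\pi(1)-\pi(c)$ has mean zero and variance $c(1-c)$. For $t>c$, we have $\pi(1)-\pi(t)=(1-t)\mathbb 1(X=1)$.

Let $a=1/(1-\log u)<1/2$. Let $Q^*$ put mass $a$ on $(X,Y)=(1,0)$ and density $a/x$ on the points $(x,x)$, $u<x<1$. For $t\in[u,1]$, the difference $\pi(1)-\pi(t)$ equals $1-t$ at $(1,0)$ and $-x\mathbb 1(x\ge t)$ at $(x,x)$. Under $Q^*$ its mean is zero and its mean absolute value is $2a(1-t)$. At $t=u$ its variance is
$$a\big[(1-u)^2+(1-u^2)/2\big]=g(u)=\kappa_0 .$$

For $\mathcal P_1$, take $c=1/2$ and $Q=Q_{1/2}$. For $\mathcal P_0$, take $c=u$ and $Q=(1-\theta/u)Q^*+(\theta/u)Q_u$. In both cases, $D=\pi(1)-\pi(c)$ has mean zero under $Q$ and variance $\sigma^2\to\kappa$. Define
$$dP_\pm=(1\pm\theta D)\,dQ .$$
Both distributions belong to $\mathcal P$, and their profit functions satisfy $p_\pm(1)-p_\pm(c)=\pm\theta\sigma^2$. For small $\varepsilon$ we have $\theta\sigma^2>\varepsilon$.

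Since $X\ge c$ almost surely, $\pi(t)\le\pi(c)$ for $t\le c$. So every reserve $t\le c$ loses more than $\varepsilon$ under $P_+$.

Next, $p_-(t)\le p_-(1)$ for $t>c$. For $\mathcal P_1$ this holds because $\pi(t)\le\pi(1)$ almost surely. For $\mathcal P_0$,
$$p_-(1)-p_-(t)\ge\mathbb E_Q[\pi(1)-\pi(t)]-\theta\,\mathbb E_Q|\pi(1)-\pi(t)|\ge\theta(1-t)-\theta(1-t)=0 .$$
So every reserve $t>c$ loses more than $\varepsilon$ under $P_-$.

If $J\ge J^*$, an accurate rule $\tilde r$ exists, because surplus data can be discarded. Then
$$2\delta\ge P_+(\tilde r\le c)+P_-(\tilde r>c)\ge\mathbb E_Q\min\Big\{\prod_j(1+\theta D_j),\ \prod_j(1-\theta D_j)\Big\}.$$
Finally, $\log(1+x)\ge x-x^2/(2(1-\theta))$ for $|x|\le\theta<1$, which gives (9). □

*Proof of Theorem 1.* Theorem 3, whose proof below relies only on Section A.2 and cited results, gives $\hat J\le(2\kappa+o(1))\varepsilon^{-2}\log(1/\delta)$.

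For the lower bound, take $J=J^*$ in (9) and put $x=\theta\sigma\sqrt{J^*}$. Jensen's inequality gives
$$\log\frac1{2\delta}\le x+\frac{x^2}{2(1-\theta)} .$$
Hence $x^2\ge(2-o(1))\log(1/\delta)$. Since $x^2=(1+o(1))\gamma^2\varepsilon^2J^*/\kappa$, letting $\gamma\downarrow1$ completes the proof. □

**Remark.** The lower bounds on $J^*$ do not depend on atoms or ties. The seller can herself replace each observed value $v$ by $(1-\zeta)v+\zeta U$, using independent uniform variables $U$. Values move by at most $\zeta$, so in either the original or the smoothed market, the reserve $(t-\zeta)_+$ earns at least what $t$ earns in the other, less $\zeta$. A rule that is $(\varepsilon,\delta)$-accurate for continuously distributed values therefore yields one that is $(\varepsilon+2\zeta,\delta)$-accurate for $P_\pm$. Taking $\zeta=\varepsilon^2$ leaves the constants unchanged.

### A.4. Proof of Theorem 2.

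We use two published results.

- *Vitale (2000).* If Gaussian vectors $G$ and $G'$ have the same mean and $\mathbb E(G_i-G_j)^2\le\mathbb E(G'_i-G'_j)^2$ for all $i,j$, then $\mathbb E\max_iG_i\le\mathbb E\max_iG'_i$.
- *Ehrhard (1983).* For a standard Gaussian measure $\nu$, convex sets $A,B$ of positive measure, and $\lambda\in(0,1)$,
$$\Phi^{-1}(\nu(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\nu(A))+(1-\lambda)\Phi^{-1}(\nu(B)).$$

As Vitale notes, the first result orders integrated tails. Its hypotheses do not order the tails themselves (Fogarty 2026), which is why we need the second.

**Lemma 5.** *Let $(G_0,\dots,G_m)$ be centered Gaussian with $G_0=0$. Suppose that $\mathbb E(G_i-G_j)^2\le|\tau_i-\tau_j|$ for some $\tau_0,\dots,\tau_m\in[0,1]$. Then for $\delta<1/2$,*
$$\Pr(\max_iG_i>q_\delta)\le\delta .$$
*Moreover, $q_\delta^2<z_\delta^2+\log4$.*

*Proof.* Write $\bar G=\max_iG_i$, and let $B$ be standard Brownian motion. For $c\ge0$, apply Vitale's inequality to $(G_i)$ and $(B_{\tau_i}-B_{\tau_0})$ after adding $c$ to coordinate $0$ of both vectors. This gives
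$$\mathbb E(\bar G-c)_+\le\mathbb E\Big(\sup_{[0,1]}B-B_{\tau_0}-c\Big)_+ .$$
Let $a=\sqrt{\tau_0}$ and $b=\sqrt{1-\tau_0}$, and let $Z_1,Z_2$ be independent standard normals. By the reflection principle, $\sup B-B_{\tau_0}$ is distributed as
$$\max\{a|Z_1|,b|Z_2|\}=\tfrac12|aZ_1+bZ_2|+\tfrac12|aZ_1-bZ_2| .$$
Both $aZ_1\pm bZ_2$ are standard normal, so convexity yields
$$\mathbb E(\bar G-c)_+\le\mathbb E(|Z|-c)_+ . \tag{10}$$

Let $\psi(z)=\min\{x:\Pr(\bar G\le x)\ge\Phi(z)\}$, so that $\psi(Z)$ is distributed as $\bar G$. The variable $\bar G$ is a convex function of a standard Gaussian vector. Ehrhard's inequality, applied to the sublevel sets of that function, shows that $\psi$ is convex. (This consequence is well known; see Valettas 2019.)

Choose $\alpha$ with $\mu(\alpha)=z_\delta$, and put $c=z_{\alpha/2}$. By Jensen's inequality and (10),
$$\psi(z_\delta)\le\mathbb E[\psi(Z)\mid Z>z_\alpha]\le c+\frac{\mathbb E(\bar G-c)_+}{\alpha}\le c+\frac{\mathbb E(|Z|-c)_+}{\alpha}=\mu(\alpha/2)=q_\delta .$$
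This proves the first claim.

Differentiating $\beta\mu(\beta)=\int_0^\beta z_x\,dx$ gives $\beta\mu'(\beta)=z_\beta-\mu(\beta)$. Also $\mu(\beta)(\mu(\beta)-z_\beta)=1-\operatorname{Var}(Z\mid Z>z_\beta)<1$. Hence
$$q_\delta^2-z_\delta^2=\int_{\alpha/2}^{\alpha}2\mu(\beta)(\mu(\beta)-z_\beta)\,\frac{d\beta}\beta<\log4 .\qquad\square$$

*Proof of Theorem 2.* There are three bounds to prove.

*Upper bound on $\hat J$.* We show that for every $x>\sqrt\kappa\,q_\delta$,
$$\limsup_{J\to\infty}\ \sup_{\mathcal P}\ \Pr\big(\sqrt J\,\Delta(\hat r_J)>x\big)\le\delta. \tag{11}$$
This suffices. By continuity of $q_\delta$, (11) also holds at the same $x$ with a slightly smaller $\delta$. So for small $\varepsilon$, the rule $\hat r_J$ is $(\varepsilon,\delta)$-accurate for all $J\ge x^2/\varepsilon^2$.

Let $W=\sqrt J(\hat p-p)$ and $W_i=\sqrt J(\hat S_i-S_i)$. Since $\hat r_J$ maximizes $\hat p$,
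$$\sqrt J\,\Delta(\hat r_J)\le W(\hat r_J)-W(r^*).$$
Put $\eta=J^{-1/4}$. By (3), $\Pr(\Delta(\hat r_J)>\eta)\to0$ uniformly over $\mathcal P$.

Fix $\xi>0$ with $x-\xi>\sqrt\kappa\,q_\delta$, and fix an integer $n\ge1$. Partition $[0,1]$ into at most $m=(n+1)^2$ cells according to the value of $(\lfloor nt\rfloor,\lfloor nS(t)\rfloor)$. By (2), for $s$ and $t$ in the same cell,
$$|W(t)-W(s)|\le|W_1(t)-W_1(s)|+(\|W_1\|_\infty+\|W_2\|_\infty)/n .$$
The process $W_1$ is distributed as $\mathbb U_J\circ S$, where $\mathbb U_J$ is the uniform empirical process, and $|S(t)-S(s)|\le1/n$ within a cell. By Donsker's theorem, $\mathbb U_J$ is asymptotically equicontinuous. By the DKW inequality, the norms $\|W_i\|_\infty$ are uniformly bounded in probability. So the probability that $W$ oscillates by more than $\xi$ in some cell is at most $\beta_n+o(1)$, uniformly over $\mathcal P$, where $\beta_n\to0$ as $n\to\infty$.

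Let $t_0=r^*$. From each cell that contains a point with loss at most $\eta$, choose one such point. List these points as $t_1,\dots,t_m$, repeating some if necessary. They depend on $J$ and on the distribution, but not on the data. Uniformly over $\mathcal P$,
$$\Pr\big(\sqrt J\,\Delta(\hat r_J)>x\big)\le\Pr\Big(\max_i\,[W(t_i)-W(t_0)]\ge x-\xi\Big)+\beta_n+o(1). \tag{12}$$

Choose a sequence of sample sizes and distributions that attains the left side of (11). Pass to a subsequence along which the covariance matrix of $(\pi(t_i)-\pi(t_0))_{i\le m}$ converges, and so do the numbers $\tau_i$ of Lemma 3(b). The summands are bounded, so the Lindeberg central limit theorem shows that $(W(t_i)-W(t_0))_{i\le m}$ converges to a centered Gaussian vector $G$.

Because $\eta\to0$, Lemma 3(b) shows that $G/\sqrt\kappa$ satisfies the hypotheses of Lemma 5. By the portmanteau theorem, the upper limit of the first term on the right of (12) is at most $\Pr(\max_iG_i\ge x-\xi)\le\delta$. Letting $n\to\infty$ proves (11).

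*Lower bound on $J^*$.* Let $0<x<\sqrt\kappa\,z_\delta$. Choose $\gamma>1$ such that $b=\gamma x/\sqrt\kappa<z_\delta$, and set $J=\lfloor x^2/\varepsilon^2\rfloor$. As $\varepsilon\to0$, the variables of Lemma 4 satisfy $\theta\sum_jD_j\xrightarrow{d}bZ$ and $\theta^2\sum_jD_j^2\xrightarrow{p}b^2$. The right side of (9) therefore converges to
$$\mathbb E\,e^{-b|Z|-b^2/2}=2\Pr(Z>b)>2\delta .$$
So (9) fails for small $\varepsilon$, which means that $J^*>\lfloor x^2/\varepsilon^2\rfloor$.

*Lower bound on $\hat J$ in $\mathcal P_1$.* Let $0<x<x'<z_{\delta/2}/2$. Set $J=\lfloor x^2/\varepsilon^2\rfloor$ and $\eta=x'/\sqrt J>\varepsilon$. Consider a single bidder with $S(t)=1$ on $[0,1/2]$ and $S(t)=(1/2-\eta)/t$ on $(1/2,1]$. Then $\hat p(t)=p(t)=t$ on $[0,1/2]$, and $p(t)=1/2-\eta$ on $(1/2,1]$. The estimated reserve thus loses $\eta$ whenever $\sup_{t>1/2}tW_1(t)>x'$.

By Donsker's theorem, this supremum converges in distribution to $\sup_{1/2\le t\le1}tB^\circ(1/(2t))$, where $B^\circ$ is a Brownian bridge. The process $tB^\circ(1/(2t))$ has covariance $(2s-1)/4$ at $s\le t$. It is a Brownian motion run for time $1/4$, so its supremum is distributed as $|Z|/2$. Since $\Pr(|Z|>2x')>\delta$, we get $\hat J>\lfloor x^2/\varepsilon^2\rfloor$ for small $\varepsilon$. □

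### A.5. Proof of Theorem 3.

We again use two published results.

- *Massart (1990).* If $e^{-2x^2}\le1/2$ and $x>0$, then $\Pr(\sqrt J\sup_t(\hat S_i-S_i)(t)>x)\le e^{-2x^2}$.
- *Bousquet (2002).* Let $\xi_1,\dots,\xi_J$ be i.i.d., and let $\mathcal F$ be a countable class of functions with $\mathbb Ef=0$, $|f|\le b$ and $\mathbb Ef^2\le\sigma^2$. Then $V=\sup_{f\in\mathcal F}J^{-1}\sum_jf(\xi_j)$ satisfies, for $x>0$,
$$\Pr(V\ge\mathbb EV+x)\le\exp\Big(-\frac{Jx^2}{2\sigma^2+4b\,\mathbb EV+2bx/3}\Big).$$

*Proof.* By (2), $\sup_r(\hat p-p)(r)\le\max_{i}\sup_t(\hat S_i-S_i)(t)$. Massart's inequality and a union bound give
$$\sqrt J\;\mathbb E\sup_r(\hat p-p)(r)\le\int_0^\infty\min\{1,2e^{-2x^2}\}\,dx=0.888\ldots<0.89. \tag{13}$$

Put $m=0.89/\sqrt J$. We may assume that $m<\varepsilon$ and that some reserve has loss above $\varepsilon$, since otherwise there is nothing to prove. For each such reserve $t$, define
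$$f_t=\frac{\varepsilon}{\Delta(t)}\big(\pi(t)-\pi(r^*)\big)+\varepsilon .$$
Then $\mathbb Ef_t=0$ and $|f_t|\le1+\varepsilon$. By Lemma 3(a),
$$\mathbb Ef_t^2\le\frac{\varepsilon^2}{\Delta(t)^2}\big(\kappa+2\Delta(t)\big)-\varepsilon^2\le\kappa+2\varepsilon-\varepsilon^2 .$$

Let $V$ be the supremum of the sample means of the $f_t$. Both $\pi$ and $\Delta$ are left-continuous, so the supremum can be restricted to rational $t$. The sample mean of $f_t$ is
$$\frac{\varepsilon}{\Delta(t)}\big[(\hat p-p)(t)-(\hat p-p)(r^*)\big]\le\sup_r(\hat p-p)(r)-(\hat p-p)(r^*),$$
where the inequality uses $\varepsilon/\Delta(t)<1$ and the nonnegativity of the right side. By (13), $\mathbb EV\le m$.

If $\Delta(\hat r_J)>\varepsilon$, then $\hat p(\hat r_J)\ge\hat p(r^*)$ implies $V\ge\varepsilon\ge\mathbb EV+(\varepsilon-m)$. Apply Bousquet's inequality with $x=\varepsilon-m$. The denominator in the exponent is at most
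$$2(\kappa+2\varepsilon-\varepsilon^2)+4(1+\varepsilon)\varepsilon\le2\kappa+10\varepsilon ,$$
which gives the stated bound. □

### A.6. Proof of Theorem 4.

*Proof.* Let $w_k$ be the probability that the highest bidder has type $k$, and let $J_k$ count such auctions in the sample. Let $p_k$ and $\hat p_k$ be expected and average profit conditional on type $k$. The loss of a vector $\mathbf r$ is the $w$-weighted average of its conditional losses. Applying Lemma 3(a) conditionally on the type therefore gives
$$\mathbb E(\pi(\mathbf r)-\pi(\mathbf r^*))^2\le\kappa_0+2\Delta(\mathbf r).$$

Next,
$$(\hat p-p)(\mathbf r)=\sum_k\Big[\frac{J_k}J(\hat p_k-p_k)(r_k)+\Big(\frac{J_k}J-w_k\Big)p_k(r_k)\Big],$$
where the first term is zero if $J_k=0$. Apply (13) conditionally on the observed types, and use $0\le p_k\le1$, $\mathbb E\sqrt{J_k}\le\sqrt{Jw_k}$ and $\mathbb E(J_k/J-w_k)_+\le\frac12\sqrt{w_k/J}$. This gives
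$$\mathbb E\sup_{\mathbf r}(\hat p-p)(\mathbf r)\le1.39\sum_k\sqrt{w_k/J}\le1.39\sqrt{T/J}.$$
The proof of Theorem 3 now applies with $m=1.39\sqrt{T/J}$. The lower bound of Theorem 1 carries over by giving all bidders the same type. □
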